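# Assign-to-Seat with Few Seats: Two Are PSPACE-Complete and Three Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

We study the assign-to-seat model of Zhu et al. (2023), in which every accepted train passenger immediately receives one seat for the whole trip. We ask how many seats it takes for the optimal dynamic policy to become intractable. With one seat, the problem is known to be solvable in polynomial time. With any fixed number of seats, so is the static problem.

We show that the dynamic problem is PSPACE-complete with two seats. With three seats, it is NP-hard to approximate within some constant factor, so it has no polynomial-time approximation scheme unless P = NP. Both results extend to every larger fixed number of seats, and both hold for an initially empty train with fares proportional to distance. They assume that the numbers of legs and periods are part of the input and that arrivals are independent, with known probabilities that may vary over time. The two-seat result also holds when seat assignment can be delayed. Whether two seats admit a polynomial-time approximation scheme remains open.

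*Key words*: revenue management, capacity control, dynamic programming, maximal sequence, computational complexity

## 1. Introduction

Many inventories sold over consecutive intervals are small. A premium compartment has a handful of seats, and a guesthouse may have three rooms of one type, while the route or the calendar is long. Every assignment matters in such systems, and one would like to solve the dynamic program itself.

Zhu et al. (2023) formulate this dynamic program under the *assign-to-seat* restriction. They show that the static problem, in which all requests are known, is NP-hard for a general capacity matrix and easy for a class of matrices that includes the empty train. Their policies are asymptotically optimal when the number of seats grows and the route is fixed.

The opposite regime looks easy too. For a fixed number of seats, the static problem is solvable in polynomial time from any capacity matrix (Arkin and Silverberg 1987). For one seat, the dynamic program splits over the *maximal sequences* of free legs and is also solvable in polynomial time (Hu and Wu 2025). This leads to two questions about an empty train with the simplest fares:

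1. Can the dynamic program be solved efficiently when the number of seats is fixed?
2. If not, can it at least be approximated to any desired accuracy?

Under standard complexity assumptions, the first answer is no with two seats, and the second is no with three. Table 1 summarizes the results.

| Seats | Static problem | Dynamic problem, exact | Dynamic problem, approximate |
|---|---|---|---|
| 1 | polynomial | polynomial | polynomial |
| 2 | polynomial | PSPACE-complete (Theorem 1) | no FPTAS unless P = PSPACE (Theorem 1) |
| fixed, at least 3 | polynomial | PSPACE-complete (Theorem 1) | no PTAS unless P = NP (Theorem 2) |

**Table 1** Complexity for an empty train, distance-based fares and time-varying arrival probabilities

The hardness comes from a feature with no static counterpart. A long request that rarely arrives gives the seller a reason to keep a maximal sequence intact, and it usually leaves that sequence untouched. One seat can therefore couple decisions at its two ends again and again as its free part shrinks. We show that three such seats can encode an NP-hard approximation problem.

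Throughout, $[n]=\{1,\dots,n\}$, $|I|$ is the number of legs of itinerary $I$, and (F)PTAS stands for (fully) polynomial-time approximation scheme. Section 2 gives the model. Sections 3 and 4 treat two and three seats, and Section 5 concludes. The proofs are in the supplementary material.

### Literature Review

**Revenue Management with Consecutive Stays** Hu and Wu (2025) give polynomial-time policies that earn $1-1/e$ of the optimal dynamic revenue when each period has one possible request, and $0.399$ of it in general. Zhang et al. (2026) extend this approach to Markov chain choice and to products with identical copies. Hu and Wu also prove that a ratio above $0.95$ is NP-hard to achieve. That proof concerns the offline problem and uses an unbounded number of resources, each eligible for different requests. It does not apply to identical empty seats or to a fixed number of seats, where the offline problem is easy. We know of no earlier hardness result for either case.

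**Optimal Online Policies** Papadimitriou (1985) introduced games against nature as a source of PSPACE-complete stochastic problems. Papadimitriou et al. (2024) prove that the optimal online matching policy is PSPACE-hard to approximate, again with many distinct resources. Our two-seat reduction also starts from a game against nature. Rare, valuable arrivals are a standard device in lower bounds for prophet inequalities.

**Monotone Graphs** The three-seat reduction needs hard instances of vertex cover whose edges form a bounded number of order-preserving matchings. We use this fact only as a tool and prove it in EC.3, combining the gap amplification of Dinur (2007) with the monotone expanders of Bourgain and Yehudayoff (2013). Structuring a PCP by a routing network is a known idea (see Dinur and Meir 2011). So are replacement products that preserve monotonicity (Dvir and Wigderson 2010). Our chain of blocks resembles the unraveling of monotone graphs in Dujmović et al. (2016).

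## 2. Model

A train has $N$ seats and $M$ legs. Itinerary $i\to j$ uses legs $i,\dots,j$, and its fare is always
$$p_{ij}=j-i+1 .$$
In period $t\in[T]$, independently of other periods, request $i\to j$ arrives with probability $\lambda^t_{ij}$, where $\sum_{i\le j}\lambda^t_{ij}\le1$. The seller either rejects it or assigns it permanently to a seat that is free on all of its legs. The input consists of $M$ and $T$ in unary and the rational numbers $\lambda_{ij}^t$.

The capacity matrix $C\in\{0,1\}^{N\times M}$ records the free legs of each seat. A *maximal sequence* is a maximal run of ones in a row. Let $C_k$ be row $k$, $\mathbf e_{ij}$ the indicator row vector of legs $i,\dots,j$, and $\mathbf e_k$ a unit row vector. The optimal revenue to go satisfies $V_{T+1}=0$ and
$$V_t(C)=V_{t+1}(C)+\sum_{i\le j}\lambda_{ij}^t\max_{k:\,C_k\ge \mathbf e_{ij}}\big[p_{ij}+V_{t+1}(C-\mathbf e_k^\top\mathbf e_{ij})-V_{t+1}(C)\big]^+, \tag{1}$$
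where an empty maximum is zero. We write $V(C)=V_1(C)$, and $V$ for the value of the empty train. Some deterministic policy is optimal. The value is nondecreasing in $C$, and it depends on $C$ only through the multiset of its maximal sequences (Zhu et al. 2023, Proposition 1).

If assignment can be *delayed* until sales close, an empty train can accept any set of requests with at most $N$ passengers on each leg. We denote the optimal revenue in that model by $V^{\rm del}$. Clearly $V^{\rm del}\ge V$.

When $N=1$, a request fits in at most one maximal sequence. By induction in (1), $V_t$ is then additive over maximal sequences and can be computed in polynomial time. This is the argument of Hu and Wu (2025).

Hardness passes to larger trains by the following observation.

**Lemma 1.** *Add one empty seat and a first period in which $1\to M$ arrives with probability one. Then $V$ increases by exactly $M$.*

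## 3. Two Seats

**Theorem 1.** *Fix $N\ge2$. For an empty train with fares $p_{ij}=j-i+1$, deciding whether $V$ is at least a given rational number is PSPACE-complete. There is no FPTAS for $V$ unless P = PSPACE. For $N=2$, both statements also hold for $V^{\rm del}$.*

We reduce from a *quadratic game*. Bits $z_1,\dots,z_n$ are set in order, and each is designated in advance as either *chosen* by a player or drawn by a fair *coin*. The player sees all earlier bits and minimizes the expectation of
$$Q(z)=\sum_{a<b}c_{ab}z_az_b+\sum_a h_az_a+h_0 .$$

**Lemma 2.** *It is PSPACE-hard to distinguish quadratic games of value $0$ from those of value at least $1/2$. This holds even if the coefficients are integers bounded by a polynomial in $n$, all $c_{ab}\ge0$, all $c_{a,a+1}=0$, and $Q$ does not involve $z_1$ or $z_n$.*

Given such a game, let $M=10n$ and $\eta=1/(2n)$. Bit $a$ owns the legs $3a-2$, $3a-1$ and $3a$. Its *left pair* is the first two of these and its *right pair* is the last two. Sales have four stages.

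1. For $a=1,\dots,n$: if bit $a$ is chosen, its left pair arrives and then its right pair. If it is a coin, one of the two pairs arrives, each with probability $1/2$.
2. The request $1\to M$ arrives with probability $1/2$.
3. For each $a$, there is one period in which leg $3a-2$ alone or leg $3a$ alone is requested, each with probability $\eta$.
4. In the last period, itinerary $K$ arrives with probability $w_K/|K|$. Here $K$ ranges over $K_{ab}=(3a\to 3b-2)$ for $c_{ab}>0$, and over $K_a^+=(3a\to3n)$ and $K_a^-=(1\to3a-2)$ for $1<a<n$. The weights $w_K\ge0$ are fixed in EC.1 and sum to at most $1/2$.

Stage 2 makes it optimal to keep one seat empty through Stage 1. The other seat stores the bits, with $z_a=1$ if the right pair is sold and $z_a=0$ if the left pair is sold. A Stage 3 request on a leg already sold cuts the empty seat. Each bit lying wholly inside $K_{ab}$ causes a cut with probability $\eta$, whatever its value. The chance of selling $K_{ab}$ therefore depends only on $z_a$ and $z_b$, and this produces the quadratic terms of $Q$.

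## 4. Three Seats

In Section 3, the hard part of the revenue is a vanishing fraction of the total. With three seats it can be a constant fraction.

**Theorem 2.** *Fix $N\ge3$. There is an $\varepsilon>0$ such that, for an empty train with fares $p_{ij}=j-i+1$ and a given $v>0$, it is NP-hard to distinguish $V\ge v$ from $V\le(1-2\varepsilon)v$. This holds even if each period has only one possible request. Unless NP $\subseteq$ BPP, no polynomial-time policy earns $(1-\varepsilon)V$ on all such instances.*

The $1-1/e$ guarantee of Hu and Wu (2025) applies to these instances. For three seats, a constant ratio is thus achievable, but not every constant ratio.

### 4.1. Probes

A *sure request* is a period in which one given itinerary arrives with probability one. A *probe of weight $w$* is a period in which a given itinerary $I$ arrives with probability $w/|I|$, and otherwise nothing arrives.

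**Definition 1 (Plan).** A *plan* assigns some of the sure requests feasibly to seats. It *satisfies* a probe if some seat is free on the probe's itinerary after the earlier sure requests of the plan are seated. Its *score* is the total fare of the assigned requests plus the total weight of the satisfied probes. □

**Lemma 3.** *Suppose every period is a sure request or a probe. Let $R$ be the sum of the fares of the sure requests and the weights of the probes, $q$ the sum of the arrival probabilities of the probes, and $S^*$ the best score from $C$. Then $|V(C)-S^*|\le qR$.*

In a plan, probes do not conflict with each other or with later requests. This is why a seat can be reused.

### 4.2. Monotone Graphs

**Definition 2 (Monotone Graph).** A loopless multigraph $G$ on $[n]$ is *$d$-monotone* if it is given by strictly increasing partial maps $f_1,\dots,f_d$ from $[n]$ to $[n]$, with one edge $\{v,f_s(v)\}$ for each $s$ and each $v\in\operatorname{dom}f_s$. We write $E$ for its edge set and $\tau(G)$ for the size of a smallest vertex cover. □

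**Proposition 1.** *There are constants $d$ and $\varepsilon_1\in(0,1)$ such that, given a $d$-monotone gra$G$ on $[n]$ and an integer $\tau_0$, it is NP-hard to distinguish $\tau(G)\le\tau_0$ from $\tau(G)\ge\tau_0+\varepsilon_1n$.*

The proof is in EC.3. We discard any map whose domain is empty.

### 4.3. Encoding a Graph in Three Seats

We first build an instance with a partly occupied initial matrix $C$. It has two integer parameters, $L$ and $\Lambda$, specified below.

**Route** The route is $S_0,B_1,S_1,\dots,B_{4d},S_{4d}$. Each *separator* $S_i$ consists of a *post* of $2L$ legs, a *stretch* of $\Lambda$ legs, and a second post of $2L$ legs.

For $s\in[d]$, we name the *blocks* $B_{4s-3},B_{4s-2},B_{4s-1},B_{4s}$ as $A_s,X_s,Y_s,A'_s$. Blocks $A_s$ and $A'_s$ have one *cell* for each $v\in[n]$. Blocks $X_s$ and $Y_s$ have one for each $v\in\operatorname{dom}f_s$. Cells appear in increasing order of $v$ in odd-numbered blocks and in decreasing order in even-numbered blocks. The cells of $X_s$ are *edge cells* and have four legs. All others are *vertex cells* and have two legs.

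Table 2 defines $C$ and three rounds of *links* between cells. The *span* of a link consists of its two cells and all legs between them.

| $r$ | Seat $r$ is initially occupied on both posts of $S_i$ for | Links of round $r$ |
|---|---|---|
| 1 | $i\equiv0 \pmod 4$ | $A_s(v)$–$A'_s(v)$ for $v\in[n]$ |
| 2 | $i$ even | $A_s(v)$–$X_s(v)$ and $Y_s(v)$–$A'_s(f_s(v))$ for $v\in\operatorname{dom}f_s$ |
| 3 | $i$ odd | $X_s(v)$–$Y_s(v)$ for $v\in\operatorname{dom}f_s$; $A'_s(v)$–$A_{s+1}(v)$ for $v\in[n]$, $s<d$ |

**Table 2** Initial matrix and links. All other seat-leg pairs are free.

Each cell has at most one link per round. Because $f_s$ is increasing and linked blocks have opposite orders, the spans of the links between any two blocks are nested.

**Cell Requests** A cell of $A_s$ or $A'_s$ has one sure request for its two legs in each round. A cell of $Y_s$ has one in round 2 and one in round 3. An edge cell has a sure request for its legs $\{1,2\}$ in round 2, one for its legs $\{3,4\}$ in round 3, and an *extra* sure request for its legs $\{2,3\}$. All of these have fare 2.

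**Order of Arrivals** The three rounds take place in order. Within a round, the links between each pair of blocks are taken from the outermost to the innermost. For each link, the requests of its two cells for that round arrive, followed by a probe of weight 2 on its span. After all the links come the round's requests of the cells that have no link in that round. The following periods are inserted between rounds.

- After round 1, each block $X_s$ or $Y_s$ receives a *filler*, which is a sure request for the block and its two adjacent posts. Then, for each odd $i$, there is a *guard*, which is a probe of weight $2L$ on $B_i\cup S_i\cup B_{i+1}$.
- After round 2, the extra requests arrive. Then there is such a guard for each even $i$, with $B_0=B_{4d+1}=\emptyset$.

Let $L$ be the total fare of the cell requests plus the total weight of the link probes. Then $n\le L=O(n)$ and $R=O(n)$, with constants that depend on $d$ but not on $\Lambda$. Every probe contains a stretch, so $q\le R/\Lambda$. We always take $\Lambda\ge R$.

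**Lemma 4.** *In this instance $S^*=K_0-2\tau(G)$, where $K_0$ is computable in polynomial time. Moreover, $S^*\ge R-L$.*

The guards release the seats one round at a time. A vertex cell then has to give up one request if any of its links is satisfied, and an edge cell has to give up one if both of its links are. The best tradeoff corresponds to a smallest vertex cover.

### 4.4. Starting from an Empty Train

Let $\mu$ be the number of maximal sequences of $C$, which depends only on $d$. Start from an empty train and put the following periods before the instance of Section 4.3. First, each post is a sure request once for every seat on which $C$ has it occupied. Then each maximal sequence of $C$ arrives, in its own period, with probability $\delta$. Let $R_0$ be the expected total fare of these new arrivals.

**Lemma 5.** *If $qR\le L$ and $\delta^\mu\Lambda\ge2L$, the value of the extended instance satisfies*
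$$R_0+V(C)-\mu\delta R\le V\le R_0+V(C).$$

The seller thus creates the fragmented matrix voluntarily. Theorem 2 follows by taking $\delta$ to be a small constant and $\Lambda$ a large constant multiple of $n$.

## 5. Conclusion

When arrival probabilities vary over time, an empty train with distance-based fares is PSPACE-complete to control with two seats and NP-hard to approximate arbitrarily well with three. The hindsight problem is easy on every sample path, so the difficulty comes entirely from the order in which decisions must be made.

Several questions remain. We do not know whether two seats admit a PTAS. The three-seat construction relies on a probe being tied to one particular seat, so it does not settle approximability under delayed assignment. Neither reduction covers stationary demand. Finally, our $\varepsilon$ is extremely small, and the best achievable ratio for a few seats may be well above $1-1/e$.

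# Online Supplementary Material

## EC.1. Proofs for Sections 2 and 3

**Proof of Lemma 1.** Accepting the new request earns $M$ and leaves the original instance. Suppose a policy rejects it. The added seat earns at most $M$. The other seats earn at most the original optimum in expectation, because a policy for them can simulate the added seat. □

**Proof of Lemma 2.** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir 1992). Regard the prover's bits as chosen and the verifier's bits as coins. The verdict is computed by a polynomial-size circuit of AND and NOT gates. Append one chosen bit for each gate.

Charge $xy-2xz-2yz+3z$ for a gate $z=x\wedge y$, charge $2xz-x-z+1$ for a gate $z=\neg x$, and charge $1-z$ for the output bit $z$. Each charge is zero when its condition holds and at least one otherwise. The value of the game is therefore $0$ for inputs in the language and at least $1/2$ for the others.

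To remove negative quadratic coefficients, let $H$ be the sum of the absolute values of all quadratic coefficients. For each bit $z_b$, append a chosen bit $z_b'$ with charge $H(2z_bz'_b-z_b-z'_b+1)$. Replace each term $-cz_az_b$ with $c>0$ by $cz_az'_b-cz_a$. If $z'=1-z$, the total is unchanged. Each $b$ with $z'_b=z_b$ adds $H$ and saves at most $H$. Hence the value is unchanged.

Finally, insert an unused chosen bit at the beginning, at the end, and between every two consecutive bits. □

**Proof of Theorem 1.** Recursion (1) can be evaluated depth first in polynomial space, since the product of the input denominators is a common denominator of all values. The same holds for $V^{\rm del}$. By Lemma 1, it remains to prove hardness for $N=2$.

*Step 1. Regular policies.* Call the state after Stage 1 *regular* if exactly one pair was sold for each bit. A regular policy reaches such a state $z$ using seat 1 only. It then accepts every request that fits, preferring seat 1. Regular policies correspond exactly to strategies in the game.

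Each itinerary $K$ of Stage 4 contains all three legs of some bit. If $1\to M$ is sold, then no $K$ fits, and Stage 3 earns $n\eta$ in expectation.

If $1\to M$ does not arrive, Stage 3 earns $2n\eta$. In that case $K$ fits exactly when no Stage 3 request inside $K$ uses a leg sold in Stage 1. The probabilities $P_K(z)$ of this event are
$$\begin{aligned}
P_{K_{ab}}(z)&=(1-\eta)^{b-a-1}(1-\eta z_a)(1-\eta+\eta z_b),\\
P_{K_a^+}(z)&=(1-\eta)^{n-a}(1-\eta z_a),\\
P_{K_a^-}(z)&=(1-\eta)^{a-1}(1-\eta+\eta z_a).
\end{aligned}$$
These statements also hold under delayed assignment. With $W(z)=\sum_Kw_KP_K(z)$, the expected revenue given $z$ is
$$\Phi(z)=2n+\tfrac12M+\tfrac32n\eta+\tfrac12W(z)\ \ge\ 7n. \tag{EC.1}$$

*Step 2. The weights.* Set
$$w_{K_{ab}}=\kappa\,c_{ab}\,\eta^{-2}(1-\eta)^{-(b-a-1)}.$$
The quadratic part of $W$ is then that of $-\kappa Q$. The coefficient of $z_a$ is negative in $P_{K_a^+}$ and positive in $P_{K_a^-}$. A nonnegative weight on one of these two itineraries therefore makes the coefficient of $z_a$ in $W$ equal to $-\kappa h_a$. Thus $W=W_0-\kappa Q$ for a computable constant $W_0$.

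Since $(1-\eta)^n\ge1/2$, every weight is at most $\kappa\cdot\mathrm{poly}(n)$. We can therefore choose $\kappa=1/\mathrm{poly}(n)$ so that $\sum_Kw_K\le1/2$.

*Step 3. Regular policies are optimal, even under delayed assignment.* The requests of Stages 3 and 4 have expected total fare at most $2n\eta+1/2=3/2$. From a regular state it is therefore optimal to accept $1\to M$. Accepting a Stage 3 request earns 1, affects no other Stage 3 request, and costs at most $1/2$ in Stage 4. So $\Phi(z)$ is the optimal total from a regular state.

Consider any other state after Stage 1. If both pairs of some bit were sold, then $1\to M$ cannot be sold, and the total is at most $4n+3/2$. Otherwise some bit has no pair sold, and the total is at most $2(n-1)+M/2+3/2$. Both bounds are below $7n$.

By (EC.1), every irregular state is worse than every regular one. A regular state can always be reached, so an optimal policy reaches one. Hence
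$$V=V^{\rm del}=7n+\tfrac34+\tfrac12W_0-\tfrac{\kappa}{2}\cdot(\text{value of the game}).$$
The two cases of Lemma 2 differ in revenue by at least $\kappa/4$, and $V\le NM$. The relative gap is thus inverse polynomial, which also excludes an FPTAS. □

## EC.2. Proofs for Section 4

**Proof of Lemma 3.** Follow a best plan until the first probe arrives, accept that probe if it fits, and then stop selling. With probability at least $1-q$, no probe arrives before a given period. By independence, $V(C)\ge(1-q)S^*\ge S^*-qR$.

Conversely, take an optimal deterministic policy. Its decisions on the path where no probe arrives form a plan. If no probe has arrived before period $t$, the expected revenue of that period is at most its contribution to the score of this plan. Otherwise it is at most the period's fare or weight, and this case has probability at most $q$. Summing over $t$ gives $V(C)\le S^*+qR$. □

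**Proof of Lemma 4.**

*Step 1. The roles of the seats.* The plan that seats only the fillers, on seat 1, satisfies every guard. Hence $S^*\ge R-L$. A plan that misses a filler or a guard scores at most $R-2L$, so every best plan collects all of them. Fix a best plan.

A filler contains a post of an odd separator and a post of an even one, so it is on seat 1. For the same reason, a link of round 1 can be satisfied only by seat 1. Once the fillers are seated, only seat 2 can be free throughout an odd separator, and only seat 3 throughout an even one.

The guards therefore imply that seat 2 is free on all blocks when round 2 begins, and that seat 3 is free on all blocks when round 3 begins. Consequently:

- a cell request of round $r$ uses one of the seats $1,\dots,r$;
- cells of $X_s$ and $Y_s$ cannot use seat 1, and an extra request can use only seat 2;
- a satisfied link of round $r$ has seat $r$ free on both of its cells at the time of its probe.

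*Step 2. Bounds for each cell.* Let $P$ be the set of satisfied links, and call a cell *touched* if it lies on a link of $P$.

Suppose a vertex cell lies on a link of $P$ in round $r$. Its requests up to round $r$ precede the probe, and those that are assigned must use distinct seats numbered below $r$. In $A_s$ and $A'_s$ there are $r$ such requests and $r-1$ seats. In $Y_s$ there are $r-1$ requests and $r-2$ usable seats. So a touched vertex cell loses at least one request.

In an edge cell, $\{1,2\}$ and $\{2,3\}$ both need seat 2, so at most two requests are assigned. If both links of the cell are in $P$, then $\{1,2\}$ is unassigned and $\{3,4\}$ cannot use seat 3. The requests $\{2,3\}$ and $\{3,4\}$ then compete for seat 2, so at most one request is assigned.

Let $n_0$ count three for each cell of the blocks $A_s,A'_s$ and two for each other cell. We have shown that
$$S^*\le R-L+2n_0+2\Psi(P), \tag{EC.2}$$
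where
$$\Psi(P)=|P|-\#\{\text{touched vertex cells}\}-\#\{\text{edge cells with both links in }P\}.$$

*Step 3. $\Psi(P)\le|E|-\tau(G)$.* Partition the links into trees $T_v$, one for each $v\in[n]$. The tree $T_v$ consists of the path $A_1(v),A'_1(v),A_2(v),\dots,A'_d(v)$, the links $A_s(v)$–$X_s(v)$, and the paths $A'_s(v)$–$Y_s(u)$–$X_s(u)$ with $f_s(u)=v$. Each vertex cell belongs to one tree. The edge cell $X_s(u)$ is a leaf of both $T_u$ and $T_{f_s(u)}$.

Let $k_v$ be the number of components of the forest formed by the links in $P\cap T_v$. In a forest, the number of links is the number of nodes minus the number of components. Summing over $v$ gives
$$\Psi(P)=\#\{\text{touched edge cells}\}-\sum_vk_v. \tag{EC.3}$$
The vertices with $k_v\ge1$, together with one endpoint of each edge whose cell is untouched, form a vertex cover. Hence $\Psi(P)\le|E|-\tau(G)$.

*Step 4. The bound is attained.* Let $P$ be the union of the trees $T_v$ over a smallest vertex cover. By (EC.3), $\Psi(P)=|E|-\tau(G)$. Put the fillers on seat 1 and assign the cell requests as follows.

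- In an untouched vertex cell, put the request of round $r$ on seat $r$.
- In a touched vertex cell, reject the first request, and put each later request, of round $r$ say, on seat $r-1$.
- In an edge cell whose round 2 link is not in $P$, put $\{1,2\}$ and $\{3,4\}$ on seat 2.
- In any other edge cell, put $\{2,3\}$ on seat 2. If its round 3 link is not in $P$, also put $\{3,4\}$ on seat 3.

This assignment is feasible and satisfies all guards. Consider a link of $P$ in round $r$. When that round begins, seat $r$ is free on the link's span. The link's own two cells put nothing on seat $r$ before its probe. Every other request that arrives earlier in the round belongs to an outer link or to another pair of blocks, so it lies outside the span. The link is therefore satisfied.

The score is thus at least the right side of (EC.2). The lemma follows with $K_0=R-L+2n_0+2|E|$. □

**Proof of Lemma 5.** For the lower bound, seat the posts as in $C$ and accept every maximal sequence that arrives. With probability at least $1-\mu\delta$ none arrives, and we then earn $V(C)\le R$ from the remaining periods.

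For the upper bound, take an optimal deterministic policy, and let $C'$ be its state after the post requests. Suppose it accepted all of them and that all $\mu$ maximal sequences of $C$ can be seated together in $C'$. The posts and these sequences cover every leg exactly three times, so the sequences partition the free legs of $C'$.

In $C$, a maximal sequence can end only just before a post or at leg $M$. It can start only just after a post or at leg 1. No two posts are adjacent, so no sequence ends immediately before another starts. Hence $C'$ and $C$ have the same maximal sequences, and the revenue is at most $R_0+V(C)$.

Otherwise the policy loses at least $2L$ of $R_0$. Either it rejects a post, which costs $2L$, or it must reject a maximal sequence when all $\mu$ of them arrive. Every maximal sequence contains a stretch, so the latter costs at least $\delta^\mu\Lambda\ge2L$ in expectation. The revenue is then at most $R_0-2L+R$. By Lemmas 3 and 4, $V(C)\ge R-L-qR\ge R-2L$, so the upper bound holds in this case too. □

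**Proof of Theorem 2.** Let $N=3$ and take $G$ from Proposition 1. Recall that $R=O(n)$ independently of $\Lambda$. Choose a rational constant $\delta\in(0,1)$ with $\mu\delta R\le\varepsilon_1n/4$. Then let $\Lambda$ be a constant multiple of $n$ with $\delta^\mu\Lambda\ge2L$ and $R^2/\Lambda\le\varepsilon_1n/4$. This gives $qR\le\varepsilon_1n/4\le L$. By Lemmas 3–5,
$$\big|V-(R_0+K_0-2\tau(G))\big|\le\varepsilon_1n/2 .$$
The two cases of Proposition 1 are therefore separated by computable revenue thresholds that differ by $\varepsilon_1n$. Since $V\le3M=O(n)$, this is a constant relative gap. Each period has one possible request. For a fixed $N>3$, Lemma 1 adds $(N-3)M=O(n)$ to both thresholds.

Finally, a polynomial-time policy that earns $(1-\varepsilon)V$ has mean revenue at least $(1-\varepsilon)v$ in one case and at most $(1-2\varepsilon)v$ in the other. Its realized revenue lies in $[0,NM]$, and $v=\Theta(n)$. A constant number of simulations distinguishes the two cases with high probability, which would put NP in BPP. □

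## EC.3. Proof of Proposition 1

Notation in this section is local. For a list of permutations of a finite set, let $\lambda$ be the norm of the average of their permutation operators on functions of mean zero. We use six published results.

- **(F1)** (Feige 1998) For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses, even if each variable occurs exactly five times.
- **(F2)** (The Beneš network; see Waksman 1968) Any permutation of $\{0,\dots,2^k-1\}$ can be written in polynomial time as $\tau_{2k-1}\circ\dots\circ\tau_1$, where each permutation $\tau_s$ moves every point by $0$ or $\pm2^{j(s)}$, for an exponent $j(s)$ depending only on $s$ and $k$.
- **(F3)** (Wigderson and Xiao 2008) In a finite group $\Omega$, a list of $O(\log|\Omega|)$ translations with $\lambda\le0.1$ can be found in time polynomial in $|\Omega|$.
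- **(F4)** (Dinur 2007, amplification lemma) Consider a regular graph with a loop at each vertex, normalized eigenvalue bound $\lambda\le\lambda_0<1$, and a constraint on the two endpoint labels of each edge. Let $u$ be the least fraction of violated constraints. For each fixed $t$, one can construct in polynomial time a constraint on the endpoints of every $t$-step walk, over a larger alphabet. These constraints are satisfiable if $u=0$, and every labeling violates at least a fraction $\beta\sqrt t\min\{u,1/t\}$ of them. Here $\beta>0$ depends only on $\lambda_0$, the degree and the original alphabet size. The new alphabet size depends only on the last two and on $t$.
- **(F5)** (Bellare et al. 1996) If $F:\mathbb Z_2^k\to\mathbb Z_2$ fails $F(z)+F(z')=F(z+z')$ for a fraction $\eta$ of the pairs, then $F$ differs from some linear function on at most a fraction $\eta$ of the points.
- **(F6)** (Bourgain and Yehudayoff 2013) There are constants $d_1$ and $c_1>0$ such that, for all large $\Delta$, one can construct in polynomial time strictly increasing partial maps $\psi_1,\dots,\psi_{d_1}$ of $[\Delta]$ with $|\bigcup_l\psi_l(A)|\ge(1+c_1)|A|$ whenever $|A|\le\Delta/2$.

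In (F4), conventions for counting loops and reversed walks affect only the constant $\beta$.

We amplify the gap within a group of maps that is closed under composition, and make these maps increasing only at the end.

*Step 1. Triangular systems.* A *tower* is a product $\Omega=\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_h}$. A map $f$ of $\Omega$ is *triangular* if
$$f(x)_\nu=x_\nu+\alpha_\nu(x_1,\dots,x_{\nu-1})\quad\text{for all }\nu.$$
Triangular maps form a group of permutations that contains the translations.

A *system* has a set of seeds $r$, nine triangular maps $f_{r,1},\dots,f_{r,9}$ for each seed, and a Boolean predicate $\phi_{r,x}$ for each seed and each $x\in\Omega$. An assignment $a:\Omega\to\{0,1\}$ violates $(r,x)$ if $\phi_{r,x}(a(f_{r,1}x),\dots,a(f_{r,9}x))$ is false. The *gap* is the least fraction of violated pairs.

*Step 2. An initial system.* Take a formula from (F1) with $m$ clauses, and let $2^k$ be the least power of two that is at least $3m$. Place the occurrences of variables in $\mathbb Z_{2^k}$, with each clause on three consecutive positions. Let $\sigma$ cyclically permute the occurrences of each variable and fix the unused positions. Factor $\sigma$ by (F2), and put $\tau_0=\mathrm{id}$ and $j(0)=0$.

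Use one seed on $\mathbb Z_{2k}\times\mathbb Z_{2^k}$. At $(s,x)$, read the points $(s,x)$, $(s,x+1)$, $(s,x+2)$, $(s-1,x)$ and $(s-1,x\pm2^{j(s)})$, repeating some to obtain nine. These maps are triangular. Require $a(s,x)=a(s-1,\tau_s^{-1}x)$. If $s=0$ and a clause starts at $x$, also require that clause to hold.

A satisfying assignment of the formula extends to one of the system. Conversely, each violated pair lies on the route of exactly one position. The occurrences of a variable agree unless one of their routes contains a violation. So $u$ violated pairs give an assignment violating at most $6u$ clauses. The gap is therefore either $0$ or $\Omega(1/\log m)$.

*Step 3. Triangular expanders.* We use the zig-zag product of Reingold et al. (2002). Suppose the list $(g_l)$ on a tower $Z$ has $\lambda\le0.1$ and the list $(f_r)_{r\in Z}$ on a tower $X$ has $\lambda\le\lambda'$. Then the maps
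$$(r,x)\mapsto(g_{l'}g_lr,\ f_{g_lr}x)$$
have $\lambda\le\lambda'+0.21$. Indeed, their average is $(J+E)F(J+E)$, where $J$ averages over $r$, $\|E\|\le0.1$, and $F$ is the operator of $(r,x)\mapsto(r,f_rx)$. The term $JFJ$ has norm at most $\lambda'$ on mean-zero functions. If both lists are triangular, so are these maps on $Z\times X$.

Fix $c$ so large that $\mathbb Z_2^{4c}$ has a list $H$ of $2^c$ translations with $\lambda\le0.1$. A random list works, by Hoeffding's inequality and a union bound over characters.

Start with $4^c$ identity maps on a single point. Given $4^c$ triangular maps with $\lambda\le0.3$, their $2^{4c}$ pairwise products have $\lambda\le0.09$. The zig-zag product with $H$ again gives $4^c$ maps with $\lambda\le0.3$, on a tower with $4c$ more binary coordinates. Taking pairwise products once more, we obtain for every $j$ divisible by $4c$ a list $(g_l)$ of $2^{4c}$ triangular maps of $\mathbb Z_2^j$ with $\lambda\le0.1$.

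*Step 4. Doubling the gap.* Take a system on $\Omega$ with $D=O(1)$ seeds and gap $g$. We apply the three operations of Dinur (2007) in forms that keep all maps triangular. Each operation preserves satisfiability.

(a) *Preprocessing.* Find translations of $\Omega$ by (F3). Let $j$ be the least multiple of $4c$ for which $2^j$ is at least $D$ and at least ten times the number of translations. Index both the seeds and the translations by $r\in\mathbb Z_2^j$, repeating each list cyclically. The gap remains at least $g/2$, and the translations have $\lambda\le0.2$.

Give each vertex $(r,x)$ of $Y=\mathbb Z_2^j\times\Omega$ a label $(a_0,\dots,a_9)\in\{0,1\}^{10}$. Impose the following constraints between the label $a$ of a vertex and the label $a'$ of its image.

- Under $(r,x)\mapsto(r,f_{r,i}x)$, require $\phi_{r,x}(a_1,\dots,a_9)$ and $a_i=a'_0$.
- Under $(r,x)\mapsto(g_lr,x)$, require $a_0=a'_0$.
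- Under the identity, and under the zig-zag products of $(g_l)$ with the translations, require nothing.

Add the inverse maps with the same constraints reversed. This gives a regular graph of constant degree with loops. A constant fraction of its maps form a list with $\lambda\le0.41$, so the whole graph has $\lambda\le\lambda_0$ for an absolute constant $\lambda_0<1$.

Suppose a labeling violates a fraction $u$ of the constraints. Assign to $x$ the majority value of $a_0$ over the vertices $(r,x)$. If the minority has density $\rho$, then at least a fraction $2(1-0.1)\rho(1-\rho)\ge0.9\rho$ of the pairs $(r,g_lr)$ disagree. So $a_0$ differs from the majority at a fraction $O(u)$ of the vertices. The majority assignment satisfies $(r,x)$ unless one of its nine constraints of the first kind fails or one of its nine images is in the minority. Hence $u\ge c_2g$ for an absolute constant $c_2>0$.

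(b) *Powering.* Apply (F4). A walk from $y$ is given by a word $w$ of length $t$ in our maps, and it ends at $F_wy$ for a triangular map $F_w$. We obtain a constraint on each pair $(y,F_wy)$, over a constant alphabet $\Sigma$.

(c) *Returning to bits.* We use the long code of Bellare et al. (1998), read only through differences. Let $\Theta$ be the set of tuples over $\Sigma$ with one coordinate $\pi_0$ and one coordinate $\pi_w$ for each word. Let $R_y\subseteq\Theta$ contain the tuples $\theta$ for which $(\pi_0\theta,\pi_w\theta)$ satisfies constraint $(w,y)$ for every $w$.

The new tower is $Y\times\mathbb Z_2^\Theta$. A seed is $(w,z,z',e)$, with $z,z':\Theta\to\mathbb Z_2$ and $e:\Sigma\to\mathbb Z_2$. For an assignment $A$ and a point $(y,u)$, write $A_y(z)=A(y,u)+A(y,u+z)$. The predicate requires
$$\begin{gathered}
A_y(z)+A_y(z')=A_y(z+z'),\qquad A_y(zz')=A_y(z)A_y(z'),\\
A_y(\mathbf 1_{R_y})=1,\qquad A_y(e\circ\pi_w)=A_{F_wy}(e\circ\pi_0).
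\end{gathered}$$
It reads nine points, each a triangular function of $(y,u)$. Given a satisfying labeling, let $\theta_y$ list the labels of $y$ and of all $F_wy$. Then $A(y,u)=u(\theta_y)$ satisfies every predicate.

Conversely, let $A$ violate a fraction $\rho$, and put $\eta=0.01$. Call $y$ *good* if the probability that one of the first three tests fails at $y$ is below $\eta$. For good $y$, fixing a suitable $u$ and applying (F5) shows that $A(y,\cdot)$ is within $\eta$ of an affine function. Let $L_y$ be its linear part. For each fixed $z$, we then have $A_y(z)=L_y(z)$ except with probability $2\eta$ over $u$.

The bilinear form $L_y(zz')-L_y(z)L_y(z')$ is thus nonzero with probability at most $7\eta<1/4$, so it vanishes identically. Also $L_y(\mathbf 1_{R_y})=1$, since $3\eta<1$. Applying multiplicativity to indicators of single tuples shows that $L_y$ is evaluation at one tuple $\theta_y\in R_y$.

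Label each good $y$ by $\pi_0\theta_y$ and the others arbitrarily. If $(w,y)$ is violated and both endpoints are good, then $\pi_w\theta_y\ne\pi_0\theta_{F_wy}$. The fourth test then fails with probability at least $1/2-4\eta>1/4$. This labeling therefore violates at most a fraction $2\rho/\eta+4\rho=204\rho$.

Fix $t$ with $\beta c_2\sqrt t\ge408$. The new system has $O(1)$ seeds and gap at least $\min\{2g,\gamma\}$, for a constant $\gamma>0$. Its tower has $O(\log\log|\Omega|)$ additional binary coordinates. After $O(\log\log m)$ repetitions, the gap is either $0$ or at least $\gamma$. The final tower has $h=O((\log\log m)^2)$ coordinates and size $m^{1+o(1)}$.

*Step 5. Making the maps increasing.* If several queries of a pair $(r,x)$ read the same point, rewrite its predicate to use only the first of them. Let $K=\lceil18h/\gamma\rceil$, and order the integer boxes
$$U=\prod_\nu[0,hKb_\nu),\qquad U'=\prod_\nu[0,(h+1)Kb_\nu)$$
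lexicographically. Then $|U'|\le3|U|$. Write $\bar u\in\Omega$ for the reduction of $u$ modulo $b=(b_1,\dots,b_h)$.

A new seed is $\rho=(r,z^1,\dots,z^9)$ with $z^i\in\{0,\dots,K-1\}^h$. Let $\alpha_\nu\in[0,b_\nu)$ be the increments of $f_{r,i}$, and define $F_{\rho,i}:U\to U'$ by
$$F_{\rho,i}(u)_\nu=u_\nu+\alpha_\nu(\bar u_1,\dots,\bar u_{\nu-1})+b_\nu z^i_\nu .$$
This map is strictly increasing, because two points receive equal increments up to and including the first coordinate where they differ. Constraint $(\rho,u)$ applies $\phi_{r,\bar u}$ to the bits at the points $F_{\rho,i}(u)$. The size grows by a factor $h^{O(h)}=m^{o(1)}$. A satisfying assignment of $\Omega$ pulls back to one of $U'$.

Conversely, let $\pi:U'\to\{0,1\}$. Draw $\xi$ uniformly from $\{0,\dots,hK-1\}^h$. Independently for each $x\in\Omega$, draw $z_x$ uniformly from $\{0,\dots,K-1\}^h$. Set $a(x)=\pi(x+b(\xi+z_x))$, with coordinatewise products.

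For $u=x+b\xi$ we have
$$F_{\rho,i}(u)=f_{r,i}(x)+b(\xi+z^i+w^i),$$
where the carry vector $w^i\in\{0,1\}^h$ depends only on $r,x,i$. The laws of $z^i+w^i$ and $z^i$ are within total variation distance $h/K$. The queries used by the predicate are at distinct points of $\Omega$, so their offsets $z_x$ are independent. The fraction violated by $\pi$ thus differs from the expected fraction violated by $a$ by at most $9h/K\le\gamma/2$. In the unsatisfiable case, $\pi$ violates at least a fraction $\gamma/2$.

*Step 6. The graph.* Number the seeds of Step 5 by $[\Delta]$, duplicating them if $\Delta$ is too small for (F6). Create a variable for each $(\rho,u')\in[\Delta]\times U'$, in lexicographic order. Let constraint $(\rho,u)$ read the variables $(\rho,F_{\rho,i}(u))$. For each $l$, add a family of equality constraints, indexed by $(\rho,u')$ with $\rho\in\operatorname{dom}\psi_l$, between $(\rho,u')$ and $(\psi_l\rho,u')$.

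Within each of these $d_1+1$ families, the variable in each argument is a strictly increasing function of the constraint's index. In particular, each variable occurs in at most $9+2d_1$ constraints. Satisfiability is preserved.

Suppose an assignment violates $s$ constraints, and let $\pi(u')$ be the majority of the variables $(\rho,u')$. By (F6), at most $s/c_1$ variables are in a minority. So $\pi$ violates at most $s+9s/c_1$ constraints of Step 5. In the unsatisfiable case, this gives $s=\Omega(\Delta|U|)$.

Now build $G$. Each variable has a clique of two vertices, one for each value. Each constraint has a clique with one vertex for each satisfying assignment of its arguments. Join such a vertex to the variable values that it contradicts. Let $n=O(\Delta|U|)$ be the number of vertices and $n_1$ the number of variables plus constraints.

In the satisfiable case, $G$ has an independent set of size $n_1$. Conversely, an independent set of size $n_1-s'$ misses $s'$ cliques and gives an assignment violating at most $(9+2d_1)s'$ constraints. In the unsatisfiable case, therefore, $s'\ge\varepsilon_1n$ for a constant $\varepsilon_1>0$. This is the required gap for vertex cover, with threshold $n-n_1$.

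Finally, the *kind* of a vertex is its value, or its family together with its assignment of arguments. There are boundedly many kinds. Order the vertices first by kind and then by index. Partition the edges by the kinds of their endpoints and, for edges between a constraint and a variable, by the argument involved. Each part is the graph of a strictly increasing partial map. So $G$ is $d$-monotone for an absolute constant $d$. □
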